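# Almost sure convergence of symmetric and balanced consensus seeking systems on infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time consensus seeking systems on a connected, locally finite, infinite graph. The initial values are i.i.d., integrable and nonconstant. The coefficients are independent of them and satisfy a boundedness condition, but need not satisfy any connectivity condition. When the initial values have an exponential moment, we prove that all symmetric systems on the graph converge almost surely if and only if the graph has subexponential growth. Agents in infinite components of the unbounded interactions graph then converge to the true mean. On $\mathbb Z^d$, almost sure convergence of all symmetric systems is equivalent to a finite moment of order $d$ (for $d\ge2$), and that of all balanced systems to a finite moment of order $2d$. For balanced random coefficients with a translation-invariant law, finite variance suffices on every Cayley graph. Type-symmetry with a constant $K>1$ is insufficient on every infinite graph. We also give results for finite networks and for discrete time.

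## I. Introduction

Let $H$ be a connected, locally finite graph on a countable set $V$ of agents. Agent $i$ holds a value $x_i(t)$, and these values obey, in the integral sense,

$$\frac{d}{dt}x_i(t)=\sum_j a_{ij}(t)\big(x_j(t)-x_i(t)\big),\qquad x_i(0)=\xi_i. \tag{1}$$

The coefficients are nonnegative measurable functions that vanish unless $i$ and $j$ are adjacent in $H$. The graph specifies who may interact, but no edge has to be used.

**Assumption 1** (Balance). For all $i$ and $t$, $\sum_j a_{ij}(t)=\sum_j a_{ji}(t)$.

The main example is a *symmetric* system, with $a_{ij}=a_{ji}$.

For finite $V$, Hendrickx and Tsitsiklis [1] proved that reciprocity alone forces convergence, however the coefficients vary in time. They closed by asking what remains of this for an infinite population, which they modeled as a continuum. We address the question for infinite networks.

Here the theorem cannot hold for every initial condition. On $\mathbb Z$ with unit coefficients, an initial condition equal to 0 and 1 on alternating, rapidly growing intervals makes $x_0(t)$ oscillate. We therefore let the $\xi_i$ be i.i.d. with mean $\mu$, as when agents start from independent noisy observations of one quantity.

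We show that convergence is then decided by the geometry of $H$. For bounded nonconstant initial values, say, every symmetric system converges almost surely exactly when the balls of $H$ grow subexponentially. The coefficients may be designed by an adversary, provided that the adversary does not see the initial values.

Concentration inequalities control $x_i(t)$ at any single time. The difficulty is to control all times at once, since arbitrary coefficients provide no convergence rate and no natural clock. Our main tool is a deterministic estimate that replaces the clock. The vector of weights that agent $i$ gives to the initial values travels a distance at most $O(s^3)$ during the entire time in which a given entry exceeds $1/s$. This holds for every graph and every balanced system.

### A. Background

Convergence without connectivity assumptions is well understood for finite reciprocal systems, in discrete time [2], [3] and in continuous time [1]. For a continuum of agents, Hendrickx and Olshevsky [4] showed that symmetry makes the distribution of values converge, while a positive fraction of the agents may oscillate forever.

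The almost sure results that we know for infinite networks concern specific update rules. For edges that average at the rings of independent Poisson clocks, on graphs of bounded degree, Gantert and Vilkas [5] proved convergence to $\mu$ in $L^2$. Elboim, Peres and Peretz proved almost sure convergence under a moment of order greater than four [6], and treated Poisson vertex updates in [7]. The proof in [6] sums tail bounds over time, using a mixing rate supplied by the clocks. No such rate is available here.

Gollin et al. [8], extending a result of Häggström [9] for $\mathbb Z$, bounded the influence of a distant agent under any sequence of pairwise averages. As in [5], that bound yields convergence in mean. It does not by itself yield almost sure convergence, which turns out to be false in general.

The link between small influence and learning is due to Golub and Jackson [10]. Our general criterion resembles the strong law for weighted averages of Jamison, Orey and Pruitt [11].

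### B. Our contribution

Besides the growth dichotomy, we determine how much integrability is needed. On $\mathbb Z^d$, for integrable nonconstant initial values independent of the coefficients, the answers are as follows.

| Class of coefficients | All systems in the class converge a.s. |
|---|---|
| Symmetric, $d\ge2$ | iff $E\lvert\xi\rvert^d<\infty$ |
| Balanced | iff $E\lvert\xi\rvert^{2d}<\infty$ |
| Balanced, with translation-invariant law | iff $E\xi^2<\infty$ |
| Type-symmetric, $a_{ij}\le Ka_{ji}$ with $K>1$ | never |

All four classes always converge on finite graphs, by [1]. Unlike [1], our results do not cover coefficients that depend on the agents' values.

### C. Outline

Section II proves the main theorem and a general convergence criterion. Section III gives exact moment conditions. Sections IV and V treat random coefficients and large finite systems. Section VI treats discrete time, and Section VII concludes. The Appendix proves the bounds on distant influence.

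## II. Main Convergence Result and Proof

Throughout, the $\xi_i$ are independent copies of an integrable, nonconstant random variable $\xi$ with mean $\mu$. Except in Section IV, the coefficients are deterministic. The following assumption is always in force.

**Assumption 2** (Boundedness). The function $\bar a(t)=\sup_i\sum_j(a_{ij}(t)+a_{ji}(t))$ is integrable on bounded intervals.

Write (1) as $\dot x=L(t)x$. The Peano–Baker series defines transition matrices $\Phi(t,\tau)$, which are bounded and invertible on $\ell^1$ and $\ell^\infty$. They are stochastic, with diagonal entries at least $\exp(-\int_\tau^t\bar a)$. Under Assumption 1 they are doubly stochastic.

Put $\Phi(t)=\Phi(t,0)$, and let $\Phi_i(t)$ be its $i$th row. Since $\|\dot\Phi_i\|_1\le2\bar a$,

$$\sum_j\sup_{t\le T}\Phi_{ij}(t)<\infty\qquad\text{for all } T<\infty. \tag{2}$$

Hence $x(t)=\Phi(t)(\xi_j)_{j\in V}$ is almost surely well defined and continuous, and satisfies (1). This is the solution that we study. For bounded $\xi$ it is the unique bounded solution.

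As in [1], the *unbounded interactions graph* $G$ joins $i$ and $j$ when $\int_0^\infty(a_{ij}+a_{ji})\,dt=\infty$. Let $B(r)$ be the ball of radius $r$ in $H$ around an agent $o$. We say that $H$ has *subexponential growth* if $\log|B(r)|=o(r)$. This does not depend on the center.

**Theorem 1.** *Let $H$ be infinite. Suppose that $H$ has subexponential growth, the coefficients are symmetric, and $Ee^{c|\xi|}<\infty$ for some $c>0$. Then, with probability 1:*

*(a) The limit $x_i^\ast=\lim_{t\to\infty}x_i(t)$ exists and is finite for every $i$.*

*(b) Agents in the same component of $G$ have the same limit. If the component is infinite, this limit is $\mu$.*

*(c) If $\xi$ has no atoms, $i$ lies in a finite component of $G$, and $j$ lies outside that component, then $x_i^\ast\ne x_j^\ast$ and $x_i^\ast\ne\mu$.*

*Conversely:*

*(d) If $H$ does not have subexponential growth, there are symmetric $\{0,1\}$-valued coefficients with $G=H$ such that, for every integrable nonconstant $\xi$, almost surely none of the $x_i(t)$ converges.*

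We first sketch the proof of (a) for bounded $\xi$. Consider the times at which the largest entry of $\Phi_o(t)$ is about $1/n$. At each of them, $x_o(t)$ deviates from $\mu$ with probability $e^{-\Omega(n)}$. The largest entry belongs to an agent of $B(n)$, and for each such agent the row travels a distance $O(n^3)$. So there are effectively only $n^3|B(n)|$ opportunities to deviate, and the resulting series is summable.

### A. Deterministic estimates

A *chain* is a sequence $A(0),A(1),\dots$ of doubly stochastic matrices indexed by $V$, with diagonal entries at least some $\alpha>0$. For a chain we write $\Phi(t)=A(t-1)\cdots A(0)$. No graph is involved.

A *grid* is a sequence $0=t_0<t_1<\cdots$ tending to infinity, with $\int_{t_k}^{t_{k+1}}\bar a\le\log2$. A balanced system sampled on a grid is a chain with $\alpha=1/2$.

Fix a chain, an agent $j$ and a level $h\in(0,1)$. Define

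$$u_i(t)=\Phi_{ij}(t),\qquad w_i(t)=(u_i(t)-h)^+,\qquad J(t)=\sum_{i,l}A_{il}(t)\,|w_i(t)-w_l(t)|.$$

The vector $u(t)$ is a probability vector. In the next two proofs, primes denote values at time $t+1$. The first lemma applies the sorted partial sums of [1] to the largest entries of $u$; see also [12] for their use in discrete time.

**Lemma 1.** *We have*

$$\sum_i\big(w_i(t+1)-w_i(t)\big)^+\le J(t)\qquad\text{and}\qquad\sum_tJ(t)\le\frac{2}{\alpha h}.$$

*Proof.* Jensen's inequality gives $w'\le Aw$, which implies the first claim.

For the second, we may assume that $V$ is infinite, by adding idle agents. Let $y_1\ge y_2\ge\cdots$ be the largest entries of $u$. Put $\sigma_m=y_1+\dots+y_m$ and $g_m=y_m-y_{m+1}$. Let $S_m$ and $S'_m$ be sets of $m$ agents carrying the largest entries of $u$ and $u'$, respectively.

The numbers $c_l=\sum_{i\in S_m'}A_{il}$ lie in $[0,1]$ and sum to $m$. With $\theta=(y_m+y_{m+1})/2$, we obtain

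$$\begin{aligned}\sigma_m-\sigma_m'&=\sum_l(1_{S_m}(l)-c_l)(u_l-\theta)\\&\ge\frac{g_m}2\sum_l|1_{S_m}(l)-c_l|\\&=\frac{g_m}2\sum_{i,l}A_{il}\,|1_{S_m}(l)-1_{S'_m}(i)|\\&\ge\frac{\alpha g_m}2\sum_{i,l}A_{il}\,|1_{S_m}(l)-1_{S_m}(i)|.\end{aligned}$$

The last inequality holds for each $i$ separately. Indeed, if $1_{S_m}(i)\neq1_{S_m'}(i)$, then the term $l=i$ of the preceding sum is already at least $\alpha$.

Let $N=\lfloor1/h\rfloor$. Then $y_{N+1}<h$ and $(u_i-y_{N+1})^+=\sum_{m\le N}g_m1_{S_m}(i)$. Therefore

$$|w_i-w_l|\le\sum_{m\le N}g_m\,|1_{S_m}(i)-1_{S_m}(l)|,$$

and $J\le\frac2\alpha\sum_{m\le N}(\sigma_m-\sigma'_m)$. Sum over $t$ and use $0\le\sigma_m\le1$. ∎

Define the *maximal influence* of $j$ on $i$ by

$$b_{ij}=\sup_t\Phi_{ij}(t).$$

Lemma 1 has two consequences for a balanced system. First, each $w_i$ is bounded and has finite upward variation along every grid, so it converges. Since $h$ is arbitrary, the limit $\Phi_{ij}^\ast=\lim_t\Phi_{ij}(t)$ exists.

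Second,

$$\#\{i:b_{ij}>1/s\}\le1+16s^2. \tag{3}$$

To see this for $s\ge1$, take $h=1/(2s)$. For each counted agent $i\ne j$, the quantity $w_i$ rises from 0 to more than $h$. Any finite number of these rises can be observed on one grid, where their total is at most $4/h$.

The next lemma is the key estimate. It says that a single large entry limits the motion of an entire row. For a chain, put

$$\Delta_{il}(t)=\|\Phi_i(t)-\Phi_l(t)\|_1\le2,\qquad D_i(t)=\sum_lA_{il}(t)\Delta_{il}(t).$$

Note that $\|\Phi_i(t+1)-\Phi_i(t)\|_1\le D_i(t)$.

**Lemma 2.** *For every chain, every $j$ and every $s\ge1$,*

$$\sum_t\sum_i1\{\Phi_{ij}(t)>1/s\}\,D_i(t)\le64\,s^3/\alpha^2.$$

*Proof.* Take $h=1/(2s)$ and consider

$$W(t)=\sum_{i,k}w_i(t)w_k(t)\Delta_{ik}(t)\ge0.$$

Since $w(0)$ is supported on one agent, $W(0)=0$. Write $w_i'w_k'-w_iw_k=(w_i'-w_i)w_k'+w_i(w_k'-w_k)$. Both $w$ and $w'$ have $\ell^1$ norm at most 1, so Lemma 1 gives

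$$W'\le\sum_{i,k}w_iw_k\Delta'_{ik}+4J.$$

Convexity of the norm gives $\Delta'_{ik}\le\sum_{l,m}A_{il}A_{km}\Delta_{lm}$. When $i=k$, the left side vanishes. The right side is then at least $2\alpha D_i$, as the terms with $l=i$ or $m=i$ show. Setting $v=A^\top w$, we get

$$\sum_{i,k}w_iw_k\Delta'_{ik}\le\sum_{l,m}v_lv_m\Delta_{lm}-2\alpha\sum_iw_i^2D_i.$$

Double stochasticity gives $\|v\|_1=\|w\|_1$ and $v_l-w_l=\sum_iA_{il}(w_i-w_l)$. Hence $\|v-w\|_1\le J$, and the first sum on the right is at most $W+4J$. Altogether,

$$2\alpha\sum_iw_i^2D_i\le W-W'+8J.$$

Summing over $t$ yields $\sum_t\sum_iw_i^2D_i\le8/(\alpha^2h)$. Finally, $w_i>h$ whenever $\Phi_{ij}>1/s$. ∎

The geometry of $H$ enters through the following lemma, proved in the Appendix. Its symmetric case is a continuous-time form of the bound in [8].

**Lemma 3.** *Suppose that $b_{ij}>1/s$. Then $\operatorname{dist}(i,j)\le s$ if the system is symmetric, and $\operatorname{dist}(i,j)\le16s^2$ if it is balanced.*

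### B. A convergence criterion

Fix an agent $o$, write $b_j=b_{oj}$, and let

$$M(s)=\#\{j:sb_j>1\}.$$

This counts the agents whose weight in $x_o$ ever exceeds $1/s$. Consider the condition

$$E\,M(C|\xi|)=\sum_jP(b_j|\xi_j|>1/C)<\infty\qquad\text{for every }C>0. \tag{4}$$

Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave, $\psi(s)=o(s)$, and $\psi(s)\ge p\log(1+s)$ for some $p>1$ and all $s$. Such a function is nondecreasing.

**Theorem 2.** *(a) If $x_o(t)$ converges almost surely, then (4) holds. This part does not require balance.*

*(b) Suppose that the system is balanced and that some admissible $\psi$ satisfies*

$$\log(1+M(s))=O(\psi(s)),\qquad Ee^{\psi(C|\xi|)}<\infty\quad\text{for every }C>0.$$

*Then (4) implies that $x_o(t)$ converges almost surely.*

*Proof.* (a) Let $\eta_j=\xi_j-\tilde\xi_j$, where $(\tilde\xi_j)$ is an independent copy of $(\xi_j)$. Then $y(t)=\sum_j\Phi_{oj}(t)\eta_j$ converges almost surely. Given $\varepsilon>0$, choose $T$ such that

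$$P\Big(\sup_{t\ge T}|y(t)-y(T)|>\varepsilon\Big)<1/2.$$

Lévy's inequality [13, Prop. 2.3] states that $P(\sup_j\|X_j\|>\varepsilon)\le2P(\|\sum_jX_j\|>\varepsilon)$ for a convergent series of independent symmetric random vectors. Apply it with the maximum norm over finite sets of times that increase to a dense subset of $[T,\infty)$. With $c_j=\sup_{t\ge T}|\Phi_{oj}(t)-\Phi_{oj}(T)|$, we get $P(\sup_jc_j|\eta_j|>\varepsilon)<1$. By independence, $\sum_jP(c_j|\eta_j|>\varepsilon)<\infty$.

Now $b_j\le c_j+\sup_{t\le T}\Phi_{oj}(t)$. By (2) and Markov's inequality, $\sum_jP(b_j|\eta_j|>2\varepsilon)<\infty$. Thus $E\,M(C|\xi-\tilde\xi|)<\infty$ for every $C$. Since $\xi$ is nonconstant, $M$ is finite everywhere. By Fubini's theorem, $E\,M(C|\xi-y_0|)<\infty$ for some real $y_0$. The bound $M(C|\xi|/2)\le M(C|\xi-y_0|)+M(C|y_0|)$ now gives (4).

(b) The hypotheses are unaffected by adding a constant to $\xi$, so let $\mu=0$. They imply that $\xi\in L^p$. Fix $\delta>0$ and put $q=1-1/p$. Since $\psi(n+1)\le2\psi(n)$ for $n\ge1$, we can choose $\Lambda>0$ so large that

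$$\sum_{n\ge1}(n+1)^3M(n+1)\,e^{-q\Lambda\delta\psi(n)/2}<\infty. \tag{5}$$

*Truncation.* Define

$$\varepsilon=q/\Lambda,\qquad\zeta_j=\xi_j1\{b_j|\xi_j|\le\varepsilon\},\qquad z(t)=\sum_j\Phi_{oj}(t)\zeta_j.$$

By (4), almost surely $\zeta_j=\xi_j$ for all but finitely many $j$. Each $\Phi_{oj}(t)$ converges, so $x_o(t)-z(t)$ converges almost surely.

*A tail bound.* We claim that there is a constant $C_0$ such that, for all $t$ and all integers $n\ge1$,

$$\max_j\Phi_{oj}(t)\le1/n\quad\Longrightarrow\quad P(|z(t)|>\delta)\le C_0e^{-\Lambda\delta\psi(n)/2}. \tag{6}$$

Put $\pi_j=\Phi_{oj}(t)\le\min(b_j,1/n)$ and $\lambda=\Lambda\psi(n)$. Then

$$\lambda\pi_j|\zeta_j|\le g_n(\xi_j),\qquad\text{where }g_n(y)=q\psi(n)\min\Big(1,\frac{|y|}{\varepsilon n}\Big).$$

The inequality $e^y\le1+y+|y|(e^{|y|}-1)$ gives

$$\log Ee^{\pm\lambda\pi_j\zeta_j}\le\lambda\pi_j\big(|E\zeta_j|+\gamma_n\big),\qquad\gamma_n=E\big[|\xi|(e^{g_n(\xi)}-1)\big].$$

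We have $g_n\to0$ pointwise, because $\psi(n)=o(n)$. Concavity gives $g_n(y)\le q\psi(|y|/\varepsilon)$, and admissibility gives $|y|\le\varepsilon e^{\psi(|y|/\varepsilon)/p}$. The integrand in $\gamma_n$ is therefore dominated by $\varepsilon e^{\psi(|\xi|/\varepsilon)}$, and $\gamma_n\to0$.

Moreover, for any $s>0$, separating the agents with $b_j>1/s$ gives

$$\sum_j\pi_j|E\zeta_j|\le E\big[|\xi|1\{|\xi|>\varepsilon s\}\big]+\frac{M(s)}{n}E|\xi|.$$

Choose first $s$ and then $n_0$ large. By independence and Fatou's lemma, $Ee^{\pm\lambda z(t)}\le e^{\lambda\delta/2}$ whenever $n\ge n_0$. Markov's inequality gives (6) for these $n$, and enlarging $C_0$ covers the others.

*All times at once.* Let $f(y)$ be either $(y-\delta)^+$ or $(-y-\delta)^+$. Sample the system on a grid, whose times we relabel $0,1,\dots$. The quantity $f(z)$ can only decrease when it is positive, so

$$\big(f(z(t))-f(z(t+1))\big)^+\le1\{|z(t)|>\delta\}\sum_j|\Phi_{oj}(t+1)-\Phi_{oj}(t)|\,|\xi_j|.$$

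By Hölder's inequality, the expectation of the right side is at most

$$\|\xi\|_{L^p}\,P(|z(t)|>\delta)^q\,D_o(t).$$

Assign $t$ to class $n$ if $1/(n+1)<\max_j\Phi_{oj}(t)\le1/n$. At most $M(n+1)$ agents can attain this maximum at a time of class $n$. Applying Lemma 2 to each of them, with $\alpha=1/2$, gives

$$\sum_{t\text{ in class }n}D_o(t)\le256\,(n+1)^3M(n+1).$$

By (5) and (6), the expected downward variation of $f(z)$ along the grid is bounded by a constant that does not depend on the grid.

Take nested grids with dense union. By monotone convergence and continuity of $z$, the downward variation of $f(z)$ on $[0,\infty)$ is almost surely finite. Hence $f(z(t))$ has a limit. This limit is finite by Fatou's lemma, since $E|z(t)|\le E|\xi|$.

Finally, $z$ is within $\delta$ of $(z-\delta)^+-(-z-\delta)^+$. It follows that $\limsup x_o-\liminf x_o\le2\delta$ almost surely, with both terms finite. Let $\delta\to0$. ∎

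### C. The limits

The limits can be described without any growth condition.

**Proposition 1.** *For every balanced system, $x_i(t)$ converges in $L^1$ to*

$$x_i^\ast=\mu+\sum_j\Phi^\ast_{ij}(\xi_j-\mu).$$

*Almost surely, these limits have properties (b) and (c) of Theorem 1.*

*Proof.* By Lemma 3, for each $i$ and $s$ only finitely many $b_{ij}$ exceed $1/s$. Thus $\Phi_i(t)\to\Phi_i^\ast$ uniformly. The rows are bounded in $\ell^1$, so they also converge in $\ell^2$. This proves convergence in $L^2$ for bounded $\xi$. The general case follows by approximating $\xi-\mu$ in $L^1$ by bounded centered functions of $\xi$.

For a column $u(t)$ of $\Phi(t)$, balance gives

$$\frac d{dt}\|u\|_2^2=-\sum_{i,l}a_{il}(u_i-u_l)^2.$$

Hence $\int_0^\infty(a_{il}+a_{li})(u_i-u_l)^2dt\le1$. If $i$ and $l$ are adjacent in $G$, the limits of $u_i$ and $u_l$ must agree. The rows of $\Phi^\ast$ therefore coincide on each component. Since its column sums are at most 1, the rows of an infinite component vanish. This proves (b).

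For (c), we adapt the invertibility argument of [1]. Let $U$ be a finite component. Only finitely many edges of $H$ leave $U$, and none belongs to $G$. So $\int_T^\infty\|L(\tau)1_U\|_\infty d\tau\le1/3$ for some $T$. Let $v=\Phi(T)^{-1}1_U\in\ell^1$. For $t\ge T$,

$$\Phi(t)v-1_U=\int_T^t\Phi(t,\tau)L(\tau)1_U\,d\tau.$$

Letting $t\to\infty$ gives $\|\Phi^\ast v-1_U\|_\infty\le1/3$. Thus $\Phi_i^\ast\ne0$ and $\Phi_i^\ast\ne\Phi_j^\ast$ for $i\in U$ and $j\notin U$. A nontrivial linear combination of independent atomless variables is atomless, which proves (c). ∎

### D. Proof of Theorem 1

*Parts (a)–(c).* Fix $o$. By Lemma 3, $M(s)\le|B(s)|$. Let $\psi$ be the least concave majorant of $\log|B(s)|+2\log(1+s)$. For every $\varepsilon>0$, the latter function lies below an affine function of slope $\varepsilon$. Hence $\psi$ is admissible. The exponential moment gives $Ee^{\psi(C|\xi|)}<\infty$ for all $C$, which also implies (4). Theorem 2(b) gives (a), and Proposition 1 gives (b) and (c).

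*Part (d).* We expose every agent to exponentially many independent samples of size $r$. As in the Erdős–Rényi law [14], some of these have atypical means.

By hypothesis there is $c>0$ with $|B(r)|\ge e^{cr}$ for infinitely many integers $r$. Fix a shortest-path spanning tree rooted at $o$. Enumerate $V$ by nondecreasing distance from $o$, and let $U_r$ be the connected set formed by the first $r$ agents.

We build the coefficients in stages. Let $F$ be the finite set of agents used in earlier stages. Choose $r>|F|$, larger than all earlier radii, with $|B(r)|\ge e^{cr}\ge4r$. List $B(r)$ in depth-first order, with ancestors before descendants. Delete $F\cup U_r$ from the list and cut the rest into consecutive blocks of size $r$. There are at least $e^{cr}/r-3$ complete blocks.

For a block $Q$, let $R$ consist of $Q$, $U_r$ and all ancestors of members of $Q$. This set is connected. Every subtree occupies an interval of the depth-first order. An ancestor of a member of $Q$ therefore either lies in $Q\cup F\cup U_r$ or is an ancestor of the first member of $Q$. Consequently $|R|\le4r$.

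The stage has one round for each block, in order. During the round, the edges of $H$ inside $R$ have coefficient 1 and all other coefficients vanish. Number the rounds of all stages by $m=1,2,\dots$, with sets $Q_m\subset R_m$. By construction, $Q_m$ is disjoint from $R_1\cup\dots\cup R_{m-1}$.

Let round $m$ last at least one time unit, and long enough that each row of its transition matrix on $R_m$ is within $2^{-m}$ of the uniform vector in $\ell^1$. Assumption 2 holds. Every agent belongs to $R_m$ for all large $m$, so $G=H$.

Let $t_m$ be the end of round $m$, and let $Y_m$ be the average value on $R_m$ at its start. For $i\in R_m$ we have $E|x_i(t_m)-Y_m|\le2^{-m}E|\xi|$. So almost surely $x_i(t_m)-Y_m\to0$ for every $i$. It remains to show that $Y_m$ almost surely diverges.

Let $\bar\xi_r$ be the mean of $r$ independent copies of $\xi$. We claim that there is $\eta>0$ such that, for both signs and all large $r$,

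$$P\big(\pm(\bar\xi_r-\mu)\ge\eta\big)\ge\tfrac12e^{-cr/2}. \tag{7}$$

Indeed, mix the law of $\xi$ with a small amount of its conditional law given $\xi>\mu$. The mixture has mean greater than $\mu$, and its density with respect to the original law is at most $e^{c/2}$. Under the mixture, the event $\bar\xi_r\ge\mu+\eta$ has probability at least $1/2$ for small $\eta$ and large $r$. Changing measure gives (7) for one sign. The other is analogous.

Now $Y_m-Y_{m-1}$ equals $r/|R_m|\ge1/4$ times the mean of the initial values on $Q_m$, plus a function of the other initial values. By (7), for large $r$,

$$P\big(|Y_m-Y_{m-1}|\ge\eta/4\ \big|\ \xi_l,\ l\in R_1\cup\dots\cup R_{m-1}\big)\ge\tfrac12e^{-cr/2}.$$

The sum of these bounds over one stage tends to infinity with $r$. By the conditional Borel–Cantelli lemma, almost surely $|Y_m-Y_{m-1}|\ge\eta/4$ infinitely often. ∎

By Proposition 1, every agent in this construction converges to $\mu$ in $L^1$. The obstruction is visible only along sample paths.

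## III. Particular Classes of Networks and Dynamics

We say that a system *converges a.s.* if every $x_i(t)$ has a finite limit with probability 1.

**Theorem 3.**

*(a) Let $H$ be vertex-transitive, with $|B(r)|\ge cr^p$ for some $c>0$ and $p>1$ and all $r$. All symmetric systems converge a.s. if and only if $H$ has subexponential growth and $E\,|B(C|\xi|)|<\infty$ for every $C>0$. On $\mathbb Z^d$ with $d\ge2$, the condition is $E|\xi|^d<\infty$.*

*(b) On $\mathbb Z^d$ with $d\ge1$, all balanced systems converge a.s. if and only if $E|\xi|^{2d}<\infty$.*

*(c) If $\log|B(r)|=o(\sqrt r)$ and $\xi$ has an exponential moment, all balanced systems converge a.s.*

*(d) For every infinite $H$ and every $K>1$, some system with $a_{ij}\le Ka_{ji}$ for all $i,j$ fails to converge a.s.*

*Proof.* (a) We begin with sufficiency. By transitivity, $\phi(s)=\log|B(\lceil s\rceil)|$ is nondecreasing and subadditive. Thus $\phi(s')\le(1+s'/s)\phi(s)$, and the least concave majorant $\bar\phi$ satisfies $\phi\le\bar\phi\le2\phi$. Choose $\theta>0$ with $(1-\theta)p>1$, and put

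$$\psi(s)=\tfrac\theta2\,\bar\phi(s)+(1-\theta)p\log(1+s).$$

This function is admissible, $\phi=O(\psi)$, and $\psi\le\phi+O(1)$. Since $M(s)\le|B(s)|$, Theorem 2(b) applies.

Conversely, subexponential growth is necessary by Theorem 1(d). For the moment condition, treat the agents $j$ in order of distance from $o$. In the round for $j$, put unit coefficients on a shortest path from $o$ to $j$. Agent $j$ has not been used before, so a sufficiently long round gives $b_j\ge1/(2\operatorname{dist}(o,j)+2)$. Hence $M(s)\ge|B(s/2-2)|$ for $s\ge4$, and Theorem 2(a) gives the condition.

(b) Lemma 3 gives $M(s)=O(s^{2d})$. For sufficiency, apply Theorem 2(b) with $\psi(s)=2d\log(1+s)$.

For necessity, by Theorem 2(a) it is enough to find a balanced system with $M(s)\ge cs^{2d}$ for large $s$. Let $o=0$. If $d=1$, take $a_{i,i+1}=1$ and $a_{i+1,i}=0$. Then, for $r\ge1$,

$$b_r\ge\Phi_{0r}(r)=e^{-r}r^r/r!\ge c/\sqrt r. \tag{8}$$

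If $d\ge2$, treat the points $j$ with all coordinates positive, in order of $r=\|j\|_1$. Increasing the coordinates in the order $1,\dots,d$, and in the reverse order, gives two shortest paths from 0 to $j$ with disjoint interiors. Orient the resulting cycle and give its arcs coefficient 1 for $r$ time units. These coefficients are balanced, and $j$ has not been used before. As in (8), $b_j\ge c/\sqrt r$, which gives the required bound on $M$.

(c) Lemma 3 gives $M(s)\le|B(16s^2)|=e^{o(s)}$. The proof of Theorem 1(a) applies.

(d) Choose an infinite simple path $o=v_0,v_1,\dots$. In round $k$, set $a_{v_mv_{m+1}}=K$ and $a_{v_{m+1}v_m}=1$ for $m<k$. The values on $v_0,\dots,v_k$ approach their average with weights proportional to $K^m$. The previously unused agent $v_k$ has weight greater than $1-1/K$ in this average. With long enough rounds, $b_{v_k}\ge1-1/K$ for every $k$. Thus (4) fails. ∎

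For the system in (8), $x_0(t)$ is the Borel mean of $\xi_0,\xi_1,\dots$. For this particular system, the equivalence with finite variance is due to Chow [15].

## IV. Application to Systems with Random Interactions

The construction in Theorem 1(d) is organized around one distinguished agent. When the law of the coefficients is translation invariant, no growth condition is needed.

**Theorem 4.** *Let $H$ be a Cayley graph of a finitely generated group. Let the coefficients be random and independent of the initial values, with a law invariant under the group. Suppose that Assumptions 1 and 2 hold almost surely. If $E\xi^2<\infty$, the system converges a.s. On $\mathbb Z^d$, finite variance is also necessary for all such systems to converge a.s.*

*Proof.* We use the mass-transport argument [16]. Let $o$ be the identity. By invariance, $b_{o,g}$ and $b_{g^{-1},o}$ have the same law. Summing over $g$ and using (3), we obtain

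$$E\,M(s)=E\,\#\{i:b_{io}>1/s\}\le1+16s^2.$$

Markov's inequality and the Borel–Cantelli lemma, applied along powers of 2, give $M(s)=O(s^3)$ almost surely. By independence and Fubini's theorem, (4) holds for almost every realization of the coefficients. Condition on such a realization and apply Theorem 2(b) with $\psi(s)=2\log(1+s)$. Invariance extends the conclusion to every agent.

For necessity, use the system in (8) on all lines parallel to one axis. ∎

No stationarity or mixing in time is assumed. The limits are described by Proposition 1, conditionally on the coefficients.

## V. Application to Large Finite Systems

Lemma 2 also gives a bound for finite systems that depends on neither the graph nor the number of agents.

**Theorem 5.** *Let $|V|=n$ and $\xi\in[0,1]$. For every balanced system and every $\delta>0$,*

$$\frac1n\sum_iE\int_0^\infty1\{|x_i(t)-\mu|>\delta\}\,|\dot x_i(t)|\,dt\le384\,\delta^{-6}.$$

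*Proof.* The integral is the total variation of $f(x_i)$, where $f(y)=(|y-\mu|-\delta)^+$. Sample on a grid. Since $f$ is convex, $\sum_if(x_i)$ is nonincreasing. The sum of the total variations is thus at most twice the sum of the downward variations. Also $|x_i(t+1)-x_i(t)|\le D_i(t)/2$, because $\xi\in[0,1]$.

Let $\rho_i(t)=\max_j\Phi_{ij}(t)$ and $\kappa=2\delta^2$. Hoeffding's inequality gives

$$P(|x_i(t)-\mu|>\delta)\le2e^{-\kappa/\rho_i(t)}=2\int_1^\infty1\{\rho_i(t)>1/s\}\,\kappa e^{-\kappa s}ds.$$

Applying Lemma 2 to all $n$ columns, we bound the expected sum of the total variations by

$$\sum_{t,i}D_i(t)\,P(|x_i(t)-\mu|>\delta)\le512\,n\int_0^\infty s^3\kappa e^{-\kappa s}ds=384\,n\,\delta^{-6}.$$

Refining the grid completes the proof. ∎

## VI. Discrete-Time Systems

Consider now $x(t+1)=A(t)x(t)$. A *gossip schedule* on $H$ is a deterministic sequence of matchings. At each step, the two ends of every edge in the current matching adopt their average.

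**Theorem 6.** *(a) Theorem 2 holds for every chain, with double stochasticity in place of balance.*

*(b) Let $H$ be infinite and let $\xi$ have an exponential moment. All gossip schedules on $H$ converge a.s. if and only if $H$ has subexponential growth.*

*Proof.* (a) Property (2) is immediate, and the entries of $\Phi(t)$ converge by Lemma 1. The proof of Theorem 2 then applies without sampling, with $64/\alpha^2$ in place of 256.

(b) A gossip schedule is a chain with $\alpha=1/2$. Each column of $\Phi(t)$ has finite support and results from finitely many pairwise averages. So $M(s)\le|B(s)|$ by (9) below, and sufficiency follows as in Theorem 1(a).

For necessity, use the construction in Theorem 1(d). Implement each round by cycling repeatedly through the edges inside $R_m$. The resulting products converge to the uniform averaging matrix on $R_m$, which is all that the construction requires. ∎

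## VII. Concluding Remarks

For finite populations, reciprocity forces convergence for every initial condition. For infinite populations with i.i.d. initial values that have an exponential moment, symmetry forces almost sure convergence exactly on networks of subexponential growth. The unbounded interactions graph still determines the limits, with the difference that all of its infinite components reach the same value $\mu$.

We have not determined whether a first moment suffices for symmetric systems on every graph of linear growth, or on which graphs the condition in Theorem 3(c) is necessary.

The larger open question concerns endogenous coefficients. A controller who sees the initial values can select favorable agents, as in the water transport problem of [17], and the tail bound (6) is then lost. Lemmas 1 and 2 are deterministic and remain valid. An extension to bounded confidence rules on infinite networks would need a substitute for this concentration step.

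## Appendix: Proof of Lemma 3

*Symmetric systems.* For an edge $e$, let $P_e$ be the matrix that averages its two ends and fixes all other values. Theorem 1.1 of [8] states that, for every finite sequence of edges of $H$,

$$(P_{e_1}\cdots P_{e_k})_{ij}\le\frac1{\operatorname{dist}(i,j)+1}. \tag{9}$$

Retain only a finite set $F$ of edges. The generator becomes $L_F=N-\nu I$, where $N=\sum_{e\in F}2a_eP_e$ and $\nu=\sum_{e\in F}2a_e$. Its transition matrix is

$$\Phi_F(t)=e^{-\int_0^t\nu}\sum_{k\ge0}\ \int_{t>\tau_1>\dots>\tau_k>0}N(\tau_1)\cdots N(\tau_k)\,d\tau.$$

This is a convex combination of products of the $P_e$, so its entries satisfy (9).

Let $u$ and $u^F$ be the $j$th columns of $\Phi$ and $\Phi_F$. Duhamel's formula gives

$$\|u(t)-u^F(t)\|_1\le2\int_0^t\sum_{\{k,l\}\notin F}a_{kl}\,(u_k+u_l)\,d\tau.$$

The sum is at most $\bar a(\tau)$, and tends to zero as $F$ exhausts the edges of $H$. By dominated convergence, $b_{ij}\le1/(\operatorname{dist}(i,j)+1)$.

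*Balanced systems.* We may assume that $s>1$. The set $R=\{k:b_{kj}>1/s\}$ contains $j$, and by (3) it has at most $1+16s^2$ elements. It suffices to show that $R$ is connected in $H$.

Suppose that a component $R'$ of $R$ does not contain $j$. Let $u$ be the $j$th column of $\Phi$, and put $m(t)=\max_{k\in R'}(u_k(t)-1/s)^+$. Every neighbor $l$ of an agent $k\in R'$ either lies in $R'$ or satisfies $u_l\le1/s$ at all times. Hence $\dot u_k\le\bar a\,m$ at almost every time at which $u_k>1/s$. Since $m(0)=0$, we get $m(t)\le\int_0^t\bar a\,m\,d\tau$. Gronwall's inequality gives $m\equiv0$, which contradicts $R'\subset R$. ∎
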